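# Piecewise straight neural ODEs: exact transport in a dimension-free number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ODE with straight, constant-speed trajectories is integrated exactly by one Euler step, but only special transport maps arise from such ODEs. We show that a fixed number of straight pieces removes this restriction. There is an absolute constant $N$ such that, in every dimension $d\ne2$, the flow map of any $C^1$ velocity field agrees on any compact set with a composition of $N$ strongly monotone diffeomorphisms. It is therefore realized by an ODE for which $N$ Euler steps are exact. The constant depends neither on the field nor on the dimension. As a consequence, the minimal energy objective of Marzouk, Ren and Zech, imposed on $N$ time windows, attains the value zero whenever any $C^1$ flow connects the two measures. The same factorization gives exact representations by a dimension-free number of invertible residual blocks or coupling layers, and by $O(d)$ triangular maps, which is the optimal order. In the plane no fixed number of straight pieces suffices.

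## 1 Introduction

Flow-based models connect two probability measures by solving

$$\partial_tX_f(x,t)=f(X_f(x,t),t),\qquad X_f(x,0)=x, \tag{1.1}$$

for a learned velocity field $f$. The cost of drawing a sample is governed by the number of steps needed to integrate (1.1). Much effort has therefore gone into making trajectories straight, either on the whole time interval (Liu et al., 2023) or on a few time windows (Yan et al., 2024).

Marzouk, Ren and Zech (2025) analyze a training objective that penalizes the acceleration of trajectories. The penalty vanishes when each point travels along $(1-t)x+tT(x)$ for a transport map $T$. They show that the objective attains zero for regular densities with convex supports, and they bound the size of networks that come close to this value. They also identify a constraint on $T$: the interpolation is nondegenerate exactly when

$$\nabla T(x)\text{ has no eigenvalue in }(-\infty,0]\quad\text{for all }x. \tag{1.2}$$

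This already excludes a rotation by $\pi$.

Any smooth flow can be cut into short pieces that satisfy (1.2), but their number grows with the Lipschitz constant of the field. This suggests three questions. Can the same map be reached by a different flow whose number of straight pieces is bounded in advance? Must that number grow with the dimension, which is very large in applications? And can convexity of the supports be dropped?

We prove that one number of pieces works for all flow maps, all supports and all dimensions $d\neq2$ at once. The representation is exact and uses no additional state variables.

### 1.1 Contributions

- *Dimension-free factorization.* For $d\neq2$, the flow map of every smooth compactly supported field is a composition of an absolute number of monotone diffeomorphisms (Theorem 3.1).
- *Exact Euler sampling.* On a compact set, every $C^1$ flow map is realized by an ODE with zero acceleration on each of $N$ equal windows. The same holds for every orientation-preserving embedding of a compact convex set (Theorem 3.3).
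- *Nonconvex supports.* For $d\ge3$, the windowed objective attains zero for all positive $C^1$ densities on smoothly embedded balls (Corollary 3.4). For $d=2$ this fails for every number of windows (Proposition 3.5).
- *Optimal order of depth.* Up to one scalar factor, $N$ contractive residual blocks suffice. So do $2N$ coupling layers, or $Nd$ triangular maps, and at least $d$ triangular maps are necessary (Section 6).

The value of $N$ given by the proof is far too large for practical use, and we do not bound the norms of the factors.

### 1.2 Related work

Teshima et al. (2020) factor a diffeomorphism, on a compact set, into affine maps and maps that change one coordinate. Bartlett et al. (2018) factor it into maps close to the identity. In both cases the number of factors depends on the map. Zhang et al. (2020) obtain universality of neural ODEs and invertible residual networks by enlarging the state space. Tsimpos et al. (2026) study the existence of straight flows generated by interpolants with independent endpoints, which is a different constraint from ours.

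Burago, Ivanov and Polterovich (2008) proved that every conjugation-invariant norm on the group of compactly supported flow maps of $\mathbb R^d$ is bounded. Rouhvarzi and Kratsios (2025) deduce that a number of autonomous flows depending only on $d$ generates this group. Straightness and monotonicity are not preserved by conjugation, so that theorem does not apply here. Indeed, it holds for $d=2$, where ours fails. We do use their displacement identity, in (5.1).

Dimension-free bounds are known for linear maps. A matrix with positive determinant is a product of five positive definite matrices (Ballantine, 1968), and of an absolute number of linear coupling layers (Koehler et al., 2021). For matrices depending on parameters, Vaserstein (1988) gives bounds that depend on the dimensions. Theorem 3.1 can be read as a nonlinear counterpart of these results.

Several other tools are borrowed. The block elimination in Lemma 4.2 is a stable range argument, as in Dennis and Vaserstein (1988). The rest of that lemma uses a skew-symmetric version of the composition formula for symplectic generating functions (Chaperon, 1984; Théret, 1998). The shifted grids in Lemma 5.2 go back to Kolmogorov (1957) and Ostrand (1965). In dimension three we use the braiding theorem of Alexander (1923), in the threading form of Morton (1986).

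## 2 Preliminaries

### 2.1 Notation and definitions

**Maps.** Maps are $C^\infty$ unless stated otherwise. A map on a compact set is $C^k$ if it extends to a $C^k$ map on a neighborhood. Products of maps are compositions, and $\nabla$ is the Jacobian. The support of $T:\mathbb R^d\to\mathbb R^d$ is the closure of $\{x:T(x)\neq x\}$. A compactly supported $C^1$ map with everywhere invertible Jacobian is a proper local diffeomorphism, hence a diffeomorphism. A *box* is a product of compact intervals. The letter $C$ denotes absolute constants, independent of $d$.

**Flow maps.** Let $\mathcal G$ be the group of time-one maps of smooth, compactly supported, time-dependent velocity fields on $\mathbb R^d$. Its elements are the endpoints of smooth families of diffeomorphisms that start at the identity and are supported in a common compact set. For a subspace $E$, the subgroup $\mathcal G_E$ is obtained from fields with values in $E$.

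**Monotone maps.** A real matrix $A$ is *monotone* if $v^\top Av>0$ for all $v\neq0$. These matrices form an open convex set that is closed under inversion. A rotation is monotone if all its angles are less than $\pi/2$ in modulus.

A *monotone map* is a compactly supported map $S$ whose Jacobian is monotone everywhere. It is a diffeomorphism, its inverse is monotone, and $\langle S(x)-S(y),x-y\rangle\ge c|x-y|^2$ for some $c>0$.

**Length.** For $T\in\mathcal G$, let $\ell(T)$ be the least number of monotone maps with product $T$. It is finite, since short pieces of a flow are monotone. For an embedding $G$ defined near a compact set $K$, put

$$\ell_K(G)=\inf\{\ell(S): S\in\mathcal G,\ S=G\text{ near }K\}.$$

The following rules are immediate:

$$\ell_{G(K)}(G^{-1})=\ell_K(G),\qquad \ell_K(G'G)\le\ell_{G(K)}(G')+\ell_K(G), \tag{2.1}$$

$$\ell(GhG^{-1})\le2\ell_K(G)+\ell(h)\quad\text{if }\operatorname{supp}h\subset K, \tag{2.2}$$

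$$\ell_{K'}(G)\le\ell_K(G)\quad\text{for all compact }K'\text{ in some neighborhood of }K. \tag{2.3}$$

**General position.** Let $Y$ be a manifold of dimension $q$, let $v:Y\to\mathbb R^n\setminus\{0\}$ be smooth, and let $q+i<n$. Then almost every $i$-dimensional subspace contains none of the vectors $v(y)$. Indeed, the pairs $(y,E)$ with $v(y)\in E$ form a manifold of dimension $q+(i-1)(n-i)<i(n-i)$, so Sard's theorem applies.

### 2.2 Problem setup

Let $\pi$ and $\rho$ be probability measures with compact supports $\Omega_0$ and $\Omega_1$. For $n\ge1$ put $t_i=i/n$. Let $\mathcal V_n$ consist of the fields that are $C^1$, with bounded spatial Jacobian, on each window $\mathbb R^d\times[t_{i-1},t_i]$. They may jump at the interior times $t_i$, where we take the value from the right. Given a divergence $\mathcal D$, define

$$J_n(f)=\mathcal D\big(X_f(\cdot,1)_\sharp\pi,\rho\big)+R_n(f),$$

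$$R_n(f)=\sum_{i=1}^n\int_{\Omega_0}\int_{t_{i-1}}^{t_i}\big|\partial_tf+(\nabla_xf)f\big|^2(X_f(x,t),t)\,dt\,d\pi(x).$$

For $n=1$ this is the objective of Marzouk, Ren and Zech (2025), with the penalty averaged over $\pi$. We have $R_n(f)=0$ exactly when all trajectories starting in $\Omega_0$ are affine on each window. The Euler scheme with step $1/n$ is then exact.

**Remark 2.1.** Condition (1.2) is local. Contrary to Lemma 3.1 of Marzouk, Ren and Zech (2025), it does not imply injectivity on a convex set. The map $z\mapsto z^3$ satisfies (1.2) on $\{\operatorname{Re}z>0\}\subset\mathbb C$ and identifies $e^{\pm i\pi/3}$. This does not affect the Brenier and Knothe–Rosenblatt maps used there, and we do not rely on that lemma.

## 3 Existence of piecewise straight flows

### 3.1 Main results

**Theorem 3.1.** *There is an absolute constant $N_0$ such that $\ell(T)\le N_0$ for every $d\ne2$ and every $T\in\mathcal G$.*

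For $d=1$, every element of $\mathcal G$ is monotone. The main case, $d>400$, is proved in Sections 4 and 5. For $3\le d\le400$ any bound depending on $d$ is enough, and one is given in Appendix A. We set $N=2N_0+2$.

**Assumption 3.2.** The set $\Omega_0$ is compact, $1\le k\le\infty$, and $T:\Omega_0\to\mathbb R^d$ satisfies one of the following.

(a) $T$ is the time-one map of a $C^k$ velocity field.

(b) $\Omega_0$ is convex, and $T$ is $C^k$ and injective with $\det\nabla T>0$.

**Theorem 3.3.** *Let $d\neq2$ and let Assumption 3.2 hold. Then $T=S_N\cdots S_1$ on $\Omega_0$ for monotone $C^k$ maps $S_i$. Moreover, there is a compactly supported $f\in\mathcal V_N$, of class $C^k$ on each window, whose trajectories are affine on each window and for which $X_f(\cdot,1)=T$ on $\Omega_0$.*

*Proof.* In case (a), cut the field off away from the trajectories of $\Omega_0$ and mollify it. This gives $T'\in\mathcal G$ such that $T'^{-1}T$ is compactly supported and $C^1$-close to the identity, hence monotone.

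In case (b), $T$ is an embedding on a compact convex neighborhood of $\Omega_0$. So is any smooth map $T'$ that is sufficiently $C^1$-close to it. Assume $0\in\Omega_0$. The embeddings $x\mapsto T'(0)+(T'(sx)-T'(0))/s$ deform $T'$ to an affine map with positive determinant, which can be deformed to the identity. Extending the velocity of this deformation shows that $T'$ is the restriction of an element of $\mathcal G$. The map $T'^{-1}T$ is $C^1$-close to the identity on a fixed neighborhood of $\Omega_0$, and a fixed cutoff makes it a monotone map.

In both cases Theorem 3.1 gives $N_0+1$ factors, and we pad with identities. For $\theta\in[0,1]$ the map $(1-\theta)\mathrm{id}+\theta S_i$ is monotone, hence a $C^k$ diffeomorphism. On the $i$th window put

$$f(\cdot,t)=N\,(S_i-\mathrm{id})\circ\big((1-\theta)\mathrm{id}+\theta S_i\big)^{-1},\qquad\theta=Nt-i+1. \tag{3.1}$$

This is the straight-line field of Marzouk, Ren and Zech (2025) for $S_i$, rescaled in time. It moves each $x$ to $S_i(x)$ at constant velocity. ∎

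Thus, for $d\neq2$, the objective $J_N$ attains zero as soon as some $C^1$ velocity field transports $\pi$ to $\rho$. The next result gives a condition on the measures alone.

**Corollary 3.4.** *Let $d\ge3$ and $1\le k<\infty$. Let $\Omega_0$ and $\Omega_1$ be images of the closed unit ball of $\mathbb R^d$ under smooth embeddings, and let $\pi$ and $\rho$ have positive $C^k$ densities on them. Then $J_N(f)=0$ for some $f\in\mathcal V_N$ that is $C^k$ on each window.*

*Proof.* Take the embeddings $\Phi_0,\Phi_1$ to be orientation preserving, and pull both measures back to the ball. Dacorogna and Moser (1990, Theorem 1) show that two positive $C^{k-1,\alpha}$ densities of equal mass on the closed ball, $0<\alpha<1$, are related by a $C^{k,\alpha}$ diffeomorphism $\varphi$ that fixes the boundary. The maps $\Phi_1\varphi$ and $\Phi_0$ satisfy Assumption 3.2(b), so each has $N_0+1$ monotone factors. Apply (3.1) to the resulting $N$ factors of $\Phi_1\varphi\Phi_0^{-1}$. ∎

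### 3.2 Obstructions

In the plane the conclusion fails even if the transport map may be chosen freely.

**Proposition 3.5.** *For every $n$ there is a smoothly embedded closed disc $\Omega_1\subset\mathbb R^2$ with the following property. If $\pi$ has convex compact support and $\rho$ has support $\Omega_1$, then $J_n(f)>0$ for all $f\in\mathcal V_n$. In particular, $\ell$ is unbounded for $d=2$.*

*Proof.* Let $\Omega_1$ be a thin neighborhood of the spiral $se^{is}$, $0\le s\le(2n+3)\pi$. Pick $b\in\partial\Omega_1$ with $|b|<1$. The part of the spiral with $s\geq2$ turns around $b$ by more than $(2n+1)\pi$.

Suppose $J_n(f)=0$. The homeomorphism $X_f(\cdot,1)$ maps $\Omega_0$ onto $\Omega_1$. Let $a\in\partial\Omega_0$ be the preimage of $b$, and let $\gamma(s)$ be the preimage of this part of the spiral. The vector $X_f(\gamma(s),t)-X_f(a,t)$ never vanishes, so its total turning around the boundary of the $(s,t)$ rectangle is zero.

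On the side $t=0$ it turns by at most $\pi$, by convexity. On each side with $s$ fixed it traces $n$ segments that miss the origin, so it turns by less than $n\pi$. The side $t=1$ therefore contributes less than $(2n+1)\pi$, a contradiction. If $\ell$ were bounded, the proof of Corollary 3.4 would apply with $d=2$. ∎

**Example 3.6 (Twist).** For $d\ge3$, at least three windows are needed. Let $\Omega_0=\{|x|\le3\}$, and let $T$ rotate $(x_2,x_3)$ by the angle $\alpha(|x|)$, where $\alpha=2\pi$ on $[0,1]$ and $\alpha=0$ on $[2,3]$. Then $s\mapsto\nabla T(se_1)$, $0\le s\le2$, is a noncontractible loop in $GL_d^+$.

Two straight windows would factor this loop as $A_2(s)A_1(s)$, with both factors satisfying (1.2). The set of such matrices is star-shaped about $I$ and closed under inversion. So $A_2$ could be deformed to $A_1^{-1}$ with fixed endpoints, which would contract the loop.

## 4 Realization near low-dimensional sets

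We first show that every orientation-preserving diffeomorphism has bounded length near a flat box whose dimension is a small fraction of $d$.

### 4.1 Elementary maps

Split the coordinates into two groups, $x=(x',x'')$. A *shear* is a map $(x',x'')\mapsto(x'+\phi(x''),x'')$. A matrix function is *block monotone* if, for one fixed splitting, it is block upper triangular with monotone diagonal blocks. Any splitting, in either order, is allowed.

**Lemma 4.1.** *Let $K$ be compact.*

*(i) If $G:\mathbb R^d\to\mathbb R^d$ and $\nabla G$ takes values in a compact set of monotone matrices, then $\ell_K(G)\le1$. The same holds if $G(x)=(G_i(x_i))_{i}$ with $G_i'>0$.*

*(ii) If $G$ is affine with positive determinant, then $\ell_K(G)\le4$.*

*(iii) If $G$ is compactly supported and $\nabla G$ is block monotone, then $\ell(G)\le3$. If $G$ is a shear, then $\ell_K(G)\le3$.*

*(iv) If $G$ is defined near $K$, fixes $K$ pointwise, and $\nabla G$ is block monotone on $K$, then $\ell_K(G)\le3$.*

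*Proof.* Let $0\le\chi\le1$ be a compactly supported cutoff equal to one near $K$. For $S=\mathrm{id}+\chi(G-\mathrm{id})$,

$$\nabla S=(1-\chi)I+\chi\nabla G+(G-\mathrm{id})\nabla\chi. \tag{4.1}$$

(i) Here $|G(x)-x|=O(1+|x|)$. Since $\int_1^\infty dr/r=\infty$, we can make $(1+|x|)|\nabla\chi|$ uniformly as small as we like. Then $S$ is monotone. For the second claim, first modify each $G_i$ outside a large interval.

(ii) The linear part is a positive definite matrix times a rotation. Every rotation is the cube of one with angles at most $\pi/3$. Apply (i).

(iii) For a shear, we may assume that $\phi$ has compact support. Conjugation by a suitable positive matrix $\operatorname{diag}(I,\mu I)$ makes the off-diagonal block arbitrarily small, and hence makes the Jacobian monotone. The two diagonal maps cost one factor each by (i).

(iv) After the same conjugation, $\nabla G$ is monotone near $K$, and $|G(x)-x|=O(\operatorname{dist}(x,K))$. Since $\int_0^1dr/r=\infty$, we can choose $\chi$ supported close to $K$ with $\operatorname{dist}(x,K)|\nabla\chi|$ uniformly small. Then (4.1) is monotone. ∎

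### 4.2 Matrix-valued functions

**Lemma 4.2.** *Let $X\subset\mathbb R^p$ be a box, $p\ge1$, and let $n\ge5p+3$. Every smooth $A:X\to GL_n^+$ is a product of at most $C$ smooth functions with monotone values.*

*Proof.* All matrices below depend smoothly on $z\in X$. Since $X$ is contractible, every vector bundle over it is trivial.

**Step 1.** We reduce the size of $A$. Let $i\ge1$ satisfy $p+2i\le n$. Apply general position to the vectors $A(z)v$, where $v$ is a unit vector in $\mathbb R^i\times0$. After multiplying $A$ on the left by a constant rotation, we get

$$A=\begin{pmatrix}a&b\\c&e\end{pmatrix},\qquad a\in\mathbb R^{i\times i},$$

with $c$ injective on all of $X$. Left multiplication by

$$\begin{pmatrix}I&(I-a)(c^\top c)^{-1}c^\top\\0&I\end{pmatrix}$$

replaces $a$ by $I$. Two more block unipotent factors bring $A$ to the form $I_i\oplus A'$. As in Lemma 4.1, each factor used is a product of three monotone ones.

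The largest admissible $i$ gives $n-i\le(n+p+1)/2$. After two such reductions the remaining block has size $m\le(n+3p+3)/4$, so that $2m+p\le n$. Polar decomposition removes one more monotone factor. It therefore suffices to factor $A\oplus I_Q$, for $A:X\to SO(m)$ and some $Q\le m+p$.

**Step 2.** Say that a skew-symmetric matrix function $M$ of size $m+Q$, with $Q$ even, *generates* $A$ if for all $z\in X$ and $\xi\in\mathbb R^m$ there is exactly one $w\in\mathbb R^Q$ with

$$M(A\xi+\xi,w)=(A\xi-\xi,0). \tag{4.2}$$

Uniqueness means that $w\mapsto M(0,w)$ is injective. We show that every $A:X\to SO(m)$ is generated by some $M$.

The zero matrix with $Q=0$ generates $I$. Since $A$ is null-homotopic, it is a finite product of rotations $g$ uniformly close to $I$. Each satisfies $g-I=W(g+I)$ with $W$ skew-symmetric. So it suffices to pass from $A$ to $gA$.

Let $M$ generate $A$, and write $M_1,M_2$ for its components in $\mathbb R^m$ and $\mathbb R^Q$. Define

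$$M^+(q,v,u,w)=\big(u-v,\ M_1(v,w)+q-u,\ Wu-q+v,\ M_2(v,w)\big).$$

This matrix is skew-symmetric and has $Q+2m$ auxiliary variables $(v,u,w)$. Take $q=gA\xi+\xi$, $v=A\xi+\xi$, $u=gA\xi+A\xi$, and $w$ from (4.2). The value of $M^+$ is then $(gA\xi-\xi,0,0,0)$.

If $M^+(0,v,u,w)=0$, then $u=v$ and $(W+I)u=0$. Hence $u=v=0$, and then $w=0$. So $M^+$ generates $gA$.

**Step 3.** We show that $Q$ can be lowered by two whenever $Q>m+p$. Let $e$ be the lower right $Q\times Q$ block of $M$. Injectivity of $w\mapsto M(0,w)$ gives $\dim\ker e\le m$.

Locally in $z$, some fixed $Q-m$ rows of $e$ are independent, and their common kernel is a bundle of rank $m$. So $\bigcup_z\ker e(z)$ is covered by finitely many smooth images of manifolds of dimension $p+m<Q$. Choose a constant vector $v$ outside this union.

The vectors $v$ and $ev$ are nonzero and orthogonal, and $(ev)^\top ev>0$. Thus the skew form $e$ is nondegenerate on their span. Complete them to a smooth basis of $\mathbb R^Q$ and transform $M$ by the corresponding congruence. This preserves the generating property and produces an invertible $2\times2$ diagonal block among the auxiliary variables. Eliminate these two variables from (4.2). The resulting Schur complement is skew-symmetric and still generates $A$. We may therefore assume $Q\le m+p$.

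**Step 4.** The matrix $O=(I-M)^{-1}(I+M)$ is orthogonal and has no eigenvalue $-1$. Put $R=O^{-1}(A\oplus I_Q)$. A vector $(\xi,w)$ is fixed by $R$ exactly when

$$M(A\xi+\xi,2w)=(A\xi-\xi,0).$$

By (4.2), $V=\ker(R-I)$ has constant dimension $m$. So $V^\perp$ is a trivial bundle of even rank $Q$.

Let $J$ be the identity on $V$ and an orthogonal map with square $-I$ on $V^\perp$. Then $RJ^2$ equals $I$ on $V$ and $-R$ on $V^\perp$, so it has no eigenvalue $-1$. Since $J^4=I$,

$$A\oplus I_Q=O\cdot(RJ^2)\cdot J\cdot J .$$

Each of the four factors is orthogonal without eigenvalue $-1$. It is therefore the square of its principal square root, which is smooth and monotone. ∎

### 4.3 Flat boxes

**Proposition 4.3.** *Let $X\subset\mathbb R^p$ be a box with nonempty interior, $p\geq1$, and let $d\ge6p+3$. Every orientation-preserving diffeomorphism $G$ of $\mathbb R^d$ satisfies $\ell_{X\times0}(G)\le C$.*

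*Proof.* Write $G(x',0)=(u(x'),v(x'))\in\mathbb R^p\times\mathbb R^{d-p}$. Since $3p<d$, general position applies to the secants and tangents of $G(X\times0)$. After composing with a rotation, $v$ is an embedding near $X$.

Choose a smooth $\phi$ with $\phi(v(x'))=x'-u(x')$ on $X$. Compose $G$ with the shears

$$(x',x'')\mapsto(x'+\phi(x''),x''),\qquad(x',x'')\mapsto(x',x''-v(x')),$$

in this order. The result $G_1$ fixes $X\times0$ pointwise. Its Jacobian there is block upper triangular, with diagonal blocks $I$ and $A(x')\in GL^+_{d-p}$.

Factor $A$ by Lemma 4.2. Each monotone factor $B$ defines a map $(x',B(x')x'')$ to which Lemma 4.1(iv) applies. Let $S$ be the product of these maps. Then $S^{-1}G_1$ fixes $X\times0$ and has block unipotent Jacobian there. One more application of Lemma 4.1(iv) finishes the proof. ∎

## 5 Factorization in high dimension

We reduce Theorem 3.1 to realizing one auxiliary map $F$ on 400 sets, each of which can be squeezed onto a low-dimensional set. It then remains to bound the cost of a squeeze after conjugation by $F$. We do this first for flows parallel to a small subspace, and use that case to treat general flows.

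Throughout, $j=\lfloor d/25\rfloor$. For $d>400$ we have $j\ge16$ and $d\le27j$.

### 5.1 Reduction to low-dimensional sets

Let $T\in\mathcal G$. Cut its flow into monotone pieces, $T=g_s\cdots g_1$, all supported in a slab $\{|x_1|<a/2\}$. Let $\tau$ be translation by $ae_1$, and write $h^{(i)}=\tau^ih\tau^{-i}$. Following Burago et al. (2008, Lemmas 2.5 and 2.6), put

$$F=\prod_{i=0}^{s-1}(g_{s-i}\cdots g_1)^{(i)},\qquad g=\prod_{i=1}^{s}g_{s-i+1}^{(i)}.$$

Comparing both sides on each translated slab gives

$$T=F\,\tau F^{-1}\tau^{-1}\,g. \tag{5.1}$$

The map $g$ is monotone, because its factors have disjoint supports.

Fix $1\le b<d$ and write $x=(\xi,y)\in\mathbb R^b\times\mathbb R^{d-b}$.

**Definition 5.1.** A *frame* is a rotated coordinate system $y=(y',y'')$ with $y'\in\mathbb R^q$ and $0\le q\le j/2$. An *$(\varepsilon,L)$-squeeze* in this frame is a map

$$\lambda(\xi,y',y'')=\big(\xi,\ y',\ \phi(y')+\kappa_0(y''-\phi(y'))\big).$$

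Here $\phi$ is smooth and $L$-Lipschitz, and $\kappa_0:\mathbb R\to\mathbb R$ is applied to each coordinate, with $0<\kappa_0'\le L$ and $|\kappa_0-\mathrm{id}|\le\varepsilon$.

We call $F$ *$c$-compressible* in the frame if, for every $L\ge1$ and every compact $K_0$, there is $\varepsilon>0$ such that

$$\ell_K(F)\le\ell_{\lambda(K)}(F)+c \tag{5.2}$$

for all compact $K\subset K_0$ and all $(\varepsilon,L)$-squeezes $\lambda$.

By Lemma 4.1, every squeeze satisfies $\ell_K(\lambda)\le C$ on every compact set.

**Lemma 5.2.** *Suppose that the map $F$ in (5.1) is $c$-compressible in the standard frame with $q=0$. Put $\nu=\lfloor(d-b)/400\rfloor$. Then*

$$\ell(T)\le C\Big(1+c+\sup_{B,Z}\ell_{B\times Z}(F)\Big),$$

*where $B\subset\mathbb R^b$ is a box and $Z\subset\mathbb R^{d-b}$ is a finite union of boxes of dimension at most $\nu$. If $\nu=0$, it suffices to consider sets $Z$ whose points have no zero coordinate.*

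*Proof.* Put $r=400$. Choose a cutoff $\beta(\xi)$, supported in a box $B$, that equals one on all segments from $\operatorname{supp}F$ to its translate by $\tau$. Choose a cube $B_0$ whose interior contains the $y$-projection of $\operatorname{supp}F$. Let $\varepsilon$ be given by Definition 5.1 for $K_0=B\times B_0$ and $L=4r$.

For $i=1,\dots,r$ define

$$\Delta_i=\varepsilon\Big(\mathbb Z+\Big[\frac ir,\frac ir+\frac1{2r}\Big]\Big),\qquad U_i=\{y:\text{ at most }\nu\text{ coordinates of }y\text{ lie in }\Delta_i\}.$$

The sets $\Delta_i$ are closed and disjoint. So the sets $U_i$ are open, and they cover $\mathbb R^{d-b}$ by the pigeonhole principle. Take functions $\psi_i\ge0$, with compact supports $Y_i\subset U_i\cap B_0$, whose sum is one on the $y$-projection of $\operatorname{supp}F$.

Let $\sigma_i$ be the time-$a$ map of the field $\psi_i(y)\beta(\xi)e_1$. These fields commute, so $\sigma=\sigma_1\cdots\sigma_r$ agrees with $\tau$ on $\operatorname{supp}F$. We may therefore replace $\tau$ by $\sigma$ in (5.1):

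$$T=\Big(\prod_{i=1}^rF\sigma_iF^{-1}\Big)\sigma^{-1}g .$$

The maps $\sigma_i$ and $\sigma$ change only $x_1$, so their length is at most three. By (2.2), it remains to bound $\ell_{B\times Y_i}(F)$.

Let $M_i$ be the set of midpoints of the components of $\mathbb R\setminus\Delta_i$. It does not contain zero. Let $Z$ consist of the points of a large cube that have at most $\nu$ coordinates outside $M_i$.

There are functions $\kappa_0$ with $0<\kappa_0'\le4r$ that commute with translation by $\varepsilon$, fix $M_i$, and contract each component of $\mathbb R\setminus\Delta_i$ as strongly as we wish. The resulting squeezes, with $\phi=0$, map $B\times Y_i$ into any given neighborhood of $B\times Z$. Now (5.2) and (2.3) give $\ell_{B\times Y_i}(F)\le\ell_{B\times Z}(F)+c$. ∎

**Lemma 5.3.** *Let $d>400$ and $b\le3j$. If $F$ is $c$-compressible in every frame, then $\ell(T)\le C(1+c)$.*

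*Proof.* Let $B$ and $Z$ be as in Lemma 5.2, and put $q=2\nu+1\le j/2$. The differences of points of $Z$ lie in finitely many subspaces of dimension at most $q$. By general position there is a frame in which $y\mapsto y'\in\mathbb R^q$ is injective on each of these subspaces. On $Z$, therefore, $y''$ is a Lipschitz function of $y'$. Extend it to an $L$-Lipschitz function on $\mathbb R^q$, with $L\ge3$.

Let $\varepsilon$ be given by Definition 5.1 for this frame, this $L$, and $K_0=B\times Z$. Mollification gives a smooth $L$-Lipschitz function $\phi$ with $|y''-\phi(y')|\le\varepsilon/2$ on $Z$. Let $\Gamma$ be the graph of $\phi$ over a box containing the projection of $Z$.

Choose $\kappa_0$ odd, equal to the identity outside $[-\varepsilon,\varepsilon]$, with $0<\kappa_0'\le3$, and strongly contracting on $[-\varepsilon/2,\varepsilon/2]$. The squeeze then maps $B\times Z$ into any given neighborhood of $B\times\Gamma$. Hence

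$$\ell_{B\times Z}(F)\le\ell_{B\times\Gamma}(F)+c.$$

The set $B\times\Gamma$ is the image, under a shear and a rotation, of a flat box of dimension at most $p=b+q$. Since $6p+3\le21j+3\le d$, Proposition 4.3 and (2.1) give $\ell_{B\times\Gamma}(F)\le C$. ∎

### 5.2 Flows parallel to a small subspace

**Proposition 5.4.** *Let $d>400$ and $\dim E\le3j$. Then $\ell(T)\le C$ for all $T\in\mathcal G_E$.*

*Proof.* After enlarging $E$ and conjugating by a rotation, we may take $E=\mathbb R^b\times0$ with $b=3j$. The map $F$ in (5.1) then has the form $(F_y(\xi),y)$. For a squeeze $\lambda(\xi,y)=(\xi,\bar\lambda(y))$, we have

$$F=W\,\lambda^{-1}F\lambda,\qquad W(\xi,y)=\big(F_yF_{\bar\lambda(y)}^{-1}(\xi),\,y\big).$$

The map $W$ is compactly supported, and $|\bar\lambda(y)-y|\le\sqrt d\,\varepsilon$. For small $\varepsilon$, its Jacobian is block triangular with diagonal blocks close to $I$, so $\ell(W)\le3$. Thus $F$ is $C$-compressible in every frame, and Lemma 5.3 applies. ∎

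### 5.3 General flows

In the next statement $\kappa$ may contract arbitrarily strongly, so it need not be $C^1$-close to the identity. What matters is that it involves only $j$ variables.

**Proposition 5.5.** *Let $d>400$, let $G$ be a diffeomorphism of $\mathbb R^d$, let $K$ be compact, and let $L\ge1$. There is $\varepsilon>0$ with the following property. Let $\kappa$ be a diffeomorphism of $\mathbb R^j$ with $|\kappa-\mathrm{id}|\le\varepsilon$. Suppose that, for each $\theta\in[0,1]$, the map $(1-\theta)\mathrm{id}+\theta\kappa^{-1}$ is a diffeomorphism with $L$-Lipschitz inverse $\kappa_\theta$. Then*

$$\ell_K\big(G(\kappa\times\mathrm{id})G^{-1}\big)\le C .$$

*Proof.* Let $u:\mathbb R^d\to\mathbb R^j$ consist of the first $j$ components of $G^{-1}$. For $t\in\mathbb R^j$ put $\Phi(x,t)=G(G^{-1}(x)+(t,0))$, so that $u(\Phi(x,t))=u(x)+t$. Constants implied by $O(\cdot)$ may depend on $G$, $K$ and $L$, but not on $\kappa$.

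**Step 1.** We find $m=27$ subspaces $E_1,\dots,E_m$ of dimension at most $2j$ such that the open sets

$$O_a=\{x:\nabla u(x)E_a=\mathbb R^j\}$$

cover $\mathbb R^d$. The rank-deficient $j\times2j$ matrices form a finite union of manifolds of codimension at least $j+1$. For $B_a\in\mathbb R^{d\times2j}$, the map

$$(x,B_1,\dots,B_m)\mapsto(\nabla u(x)B_a)_{a=1}^m$$

is a submersion. So the set on which all $m$ products are rank deficient has codimension at least $m(j+1)>d$. Its projection to the matrix variables has measure zero. Take $E_a$ to be the range of $B_a$, for a tuple outside this projection.

Choose functions $\psi_a\ge0$ with compact support in $O_a$, whose sum is at most one and equals one near $K$. Put $\chi_a=\psi_1+\dots+\psi_a$ and $\chi_0=0$.

On $O_a$, the restriction of $\nabla u$ to $E_a$ has a smooth right inverse. The implicit function theorem gives a smooth function $\eta_a(x,t)\in E_a$, defined for $x$ near $\operatorname{supp}\psi_a$ and small $t$, with

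$$u(x+\eta_a(x,t))=u(x)+t,\qquad \eta_a(x,0)=0. \tag{5.3}$$

None of these choices depends on $\kappa$.

**Step 2.** We construct a chain of intermediate maps. For a cutoff $0\le\chi\le1$ put

$$y_\chi(x)=\kappa_{\chi(x)}(u(x)),\qquad H_\chi(x)=\Phi\big(x,\,y_\chi(x)-u(x)\big). \tag{5.4}$$

With $w=\kappa^{-1}-\mathrm{id}$, we have $|w|\le\varepsilon$ and $y_\chi+\chi\,w(y_\chi)=u$. Differentiating gives

$$|y_\chi-u|\le\varepsilon,\qquad\nabla y_\chi=D\,\big(\nabla u-w(y_\chi)\nabla\chi\big), \tag{5.5}$$

where $D=(I+\chi\nabla w(y_\chi))^{-1}$ has norm at most $L$.

Write $y_a$ and $H_a$ for the choice $\chi=\chi_a$. Then $H_0=\mathrm{id}$, and $H_m=G(\kappa\times\mathrm{id})G^{-1}$ near $K$. Also $H_a=H_{a-1}$ wherever $\psi_a=0$.

Decompose $\mathbb R^d=V_1\oplus\dots\oplus V_m$ into coordinate subspaces of dimension at most $j$. Let $\Pi_l$ be the projection onto the first $l$ of them. For $0\le l\le m$ define, near $\operatorname{supp}\psi_a$,

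$$z_l=H_{a-1}+\Pi_l(H_a-H_{a-1}),\qquad M_{a,l}=z_l+\eta_a\big(z_l,\,y_a-u(z_l)\big).$$

Elsewhere put $M_{a,l}=H_a$. The two definitions agree where $\psi_a=0$. In words, we update one block of coordinates at a time, and correct along $E_a$ to keep $u$ at its new value.

By (5.3), $u\circ M_{a,l}=y_a$ and $M_{a,m}=H_a$. Moreover, at every point,

$$M_{a,0}-H_{a-1}\in E_a,\qquad M_{a,l}-M_{a,l-1}\in V_l+E_a. \tag{5.6}$$

**Step 3.** We show that all these maps are diffeomorphisms for small $\varepsilon$. Let $M$ be $H_a$ or $M_{a,l}$. It is the identity outside a fixed compact set, and $u\circ M=y_a$. Each formula defining it has the form

$$M(x)=\Psi\big(x,\ y_{a-1}(x)-u(x),\ y_a(x)-u(x)\big),$$

where $\Psi$ is smooth, is independent of $\kappa$, and satisfies $\Psi(x,0,0)=x$.

Suppose $\nabla M\,v=0$ at some point, with $|v|=1$. Then $\nabla y_a\,v=0$. Since $D$ is invertible, (5.5) gives $\nabla u\,v=O(\varepsilon)$. Applying (5.5) to $y_{a-1}$ and using $\|D\|\le L$, we get $\nabla y_{a-1}\,v=O(\varepsilon)$. The chain rule now yields

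$$\nabla M\,v=v+O(\varepsilon),$$

a contradiction for small $\varepsilon$. So $\nabla M$ is invertible everywhere, and $M$ is a diffeomorphism.

**Step 4.** Replace every $\psi_a$ by $s\psi_a$, with $0\le s\le1$. The estimates above are uniform in $s$, and (5.6) holds for every $s$. At $s=0$ all the maps are the identity. Hence

$$M_{a,0}H_{a-1}^{-1}\in\mathcal G_{E_a},\qquad M_{a,l}M_{a,l-1}^{-1}\in\mathcal G_{V_l+E_a}.$$

These subspaces have dimension at most $3j$. So $H_m$ is a product of $m(m+1)$ maps covered by Proposition 5.4. ∎

*Proof of Theorem 3.1 for $d>400$.* Take $b=1$. By Lemma 5.3, it suffices to show that $F$ is $C$-compressible in every frame. Fix the frame, $L$ and $K_0$.

Divide the coordinates of $y''$ into at most 54 groups of size at most $j-q$. An $(\varepsilon,L)$-squeeze $\lambda$ is the product of the maps $\lambda_i$ that squeeze one group only. Each $\lambda_i$ involves only its group and $y'$. So it equals $R_i(\kappa\times\mathrm{id})R_i^{-1}$, where $R_i$ is an orthogonal matrix determined by the frame and $\kappa$ is a diffeomorphism of $\mathbb R^j$ with $|\kappa-\mathrm{id}|\le\sqrt d\,\varepsilon$.

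The map $\kappa_\theta$ has the same form as $\kappa$, with $\kappa_0$ replaced by $((1-\theta)\mathrm{id}+\theta\kappa_0^{-1})^{-1}$. Its Lipschitz constant is therefore at most $L(1+L)^2$.

Apply Proposition 5.5 to each $G=FR_i$, on a compact neighborhood of $F(K_0)$. For small $\varepsilon$ this gives $\ell_{F(K_0)}(F\lambda F^{-1})\le C$. Finally,

$$F=(F\lambda F^{-1})^{-1}\,F\,\lambda,$$

so (2.1) yields (5.2) with an absolute constant. ∎

## 6 Neural network approximation

### 6.1 Exact representations

A *coupling layer* changes one block of coordinates, by a map whose Jacobian in that block is monotone, and leaves the others fixed. The map need not be affine in that block. If the block is a single coordinate, the layer is an increasing triangular map after reordering the variables.

**Corollary 6.1.** *Let $d\ne2$ and let Assumption 3.2 hold. Then, on $\Omega_0$:*

*(i) $T=\mu\,(\mathrm{id}+h_N)\cdots(\mathrm{id}+h_1)$ for a scalar $\mu>0$ and $C^k$ maps $h_i$ with Lipschitz constants less than one.*

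*(ii) For every partition of the coordinates into $s$ blocks, $T$ is a product of $sN$ coupling layers of class $C^k$.*

The factors in (i) are the invertible residual blocks of Behrmann et al. (2019). In (ii), the choices $s=2$ and $s=d$ give $2N$ coupling layers and $Nd$ triangular maps.

*Proof.* Let $S$ be a monotone factor from Theorem 3.3.

(i) For a unit vector $v$,

$$|(\mu^{-1}\nabla S-I)v|^2=1-2\mu^{-1}v^\top\nabla S\,v+\mu^{-2}|\nabla S\,v|^2.$$

This is uniformly less than one for large $\mu$, so $S=\mu(\mathrm{id}+h)$ with $h$ a contraction. Conjugation by scalars preserves Lipschitz constants, so all scalars can be moved to the left.

(ii) Let $S_{[i]}$ agree with $S$ in the first $i$ blocks and with the identity in the others. Principal submatrices of monotone matrices are monotone, so $S_{[i]}$ is a diffeomorphism. The map $S_{[i]}S_{[i-1]}^{-1}$ changes only block $i$. Its Jacobian in that block is a Schur complement of a monotone matrix, hence monotone. ∎

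**Proposition 6.2.** *Some $T\in\mathcal G$ is not a product of fewer than $d$ smooth triangular diffeomorphisms near the origin, even if each uses its own order of the variables.*

*Proof.* Let $D_k=\binom{k+d}{d}$. The $k$-jets of triangular maps at a point, for a given order, form a space of dimension $\sum_{i=1}^d\binom{k+i}{i}=(1+o(1))D_k$ as $k\to\infty$. The jet of a product is a smooth function of the jets of its factors, and there are finitely many orders. For large $k$, products of $d-1$ factors therefore reach only a null set in the $dD_k$-dimensional space of all jets. The jets of elements of $\mathcal G$ contain an open set. ∎

### 6.2 Approximation with a fixed number of blocks

We use the following result of Marzouk et al. (2024, Theorem 16), in the form applied in Section 6 of Marzouk, Ren and Zech (2025). For $k\ge2$, a $C^k$ function on a cube in $\mathbb R^d$ can be approximated to accuracy $\varepsilon$ in $C^1$ by a ReLU$^2$ network with $O(\varepsilon^{-d/(k-1)})$ nonzero weights and depth depending only on $d$ and $k$.

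**Corollary 6.3.** *Let $d\neq2$, let Assumption 3.2 hold with $2\le k<\infty$, and let $T_\sharp\pi=\rho$. There is a cutoff $\chi$ such that, for all small $\varepsilon$, there are ReLU$^2$ networks $g_1,\dots,g_N$ with $O(\varepsilon^{-d/(k-1)})$ nonzero weights for which*

$$\tilde T=(\mathrm{id}+\chi g_N)\cdots(\mathrm{id}+\chi g_1)$$

*satisfies $\|\tilde T-T\|_{C^1(\Omega_0)}\le\varepsilon$ and $W_p(\tilde T_\sharp\pi,\rho)\le\varepsilon$ for all $p\in[1,\infty]$. The map $\tilde T$ is the time-one map of a field $f\in\mathcal V_N$ with $R_N(f)=0$. The implied constant depends on $T$.*

*Proof.* Write the factors of Theorem 3.3 as $\mathrm{id}+h_i$. Let $\chi$ be supported in a cube and equal to one wherever some $h_i$ is nonzero. Approximate $h_i$ by $g_i$ on this cube. Then $\chi g_i-h_i=\chi(g_i-h_i)$ is small in $C^1(\mathbb R^d)$, so the new factors are monotone and (3.1) applies.

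The exact factors are $C^2$, so the $C^1$ error of the product is at most a constant times the largest error of a factor. The Wasserstein bound follows from the coupling $(\tilde T,T)_\sharp\pi$. ∎

## 7 Discussion and future work

Outside the plane, a fixed number of straight windows realizes every map that a $C^1$ flow can realize on a compact set. So neither the complexity of the transport nor the dimension forces the number of Euler steps to grow. A growing lower bound must use further restrictions, such as bounds on the regularity or the network size of the field.

Two quantitative questions remain. The best number of windows lies between three (Example 3.6) and the very large constant obtained here, and we do not know its value. The factors we construct also have large derivatives, because of the squeezes. It would be useful to know how the number of windows trades against the $C^k$ norm of the field, since that norm enters the constants in Corollary 6.3.

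## Appendix A: Low dimensions

Here $3\le d\le400$, so constants depending on $d$ are absolute. We take $b=1$ in Section 5.1. Then $\nu=0$, and the sets $B\times Z$ in Lemma 5.2 are finite unions of parallel segments.

### A.1 Squeezes and segments

**Lemma A.1.** *Every $F\in\mathcal G$ is $C$-compressible in the standard frame with $q=0$.*

*Proof.* As at the end of Section 5, it suffices to bound $\ell_K(F\lambda F^{-1})$ on a given compact set $K$ when $\lambda$ squeezes a single coordinate. Let $u$ be that component of $F^{-1}$, and define $H_\chi$ by (5.4), with one variable in place of $j$.

The argument of Step 3 in Proposition 5.5 shows that $H_\chi$ is a diffeomorphism, for $\chi$ in any fixed finite family and $\varepsilon$ small. The map $F^{-1}H_\chi F$ changes only one coordinate.

Every sufficiently small cube $Q$ satisfies $\ell_Q(F^{-1})\le5$. To see this, compose $F^{-1}$ with the inverse of its affine Taylor polynomial at the center of $Q$. Cutting the result off at the scale of $Q$ gives a monotone map.

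The grid construction of Lemma 5.2, with $r=d+1$, covers $\mathbb R^d$ by $d+1$ families of such cubes. Within each family the closed cubes are disjoint. Take finitely many subordinate functions $\psi_Q\ge0$ whose sum is at most one and equals one near $K$. Let $\chi_a$ be their sum over the first $a$ families. Then $H_{\chi_{d+1}}=F\lambda F^{-1}$ near $K$.

The value $H_\chi(x)$ depends on $\chi$ only through $\chi(x)$. Hence

$$H_{\chi_{a-1}}^{-1}H_{\chi_a}=\prod_Qh_Q,\qquad h_Q=H_{\chi_{a-1}}^{-1}H_{\chi_{a-1}+\psi_Q},$$

where $Q$ runs over the $a$th family and $h_Q$ is supported in $Q$. By (2.2) and Lemma 4.1(iii), $\ell(h_Q)\le13$.

Conjugate by a coordinatewise map that acts on each cube of the family as a homothety of small ratio about its center. Each $h_Q$ becomes a rescaled copy of itself, whose 13 rescaled factors are supported close to that center. For different cubes these supports are disjoint, so the factors can be applied simultaneously. Thus $\ell(\prod_Qh_Q)\le15$, and $\ell(H_{\chi_{d+1}})\le15(d+1)$. ∎

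**Lemma A.2.** *Let $P$ be a finite union of disjoint segments parallel to $e_1$, and let $G$ be an orientation-preserving diffeomorphism of $\mathbb R^d$. If some orthogonal projection onto a hyperplane is an embedding on $G(P)$, then $\ell_P(G)\le C$.*

*Proof.* One shear gives the segments disjoint ranges of $x_1$, and a second moves them onto the $x_1$-axis. So assume $P=X\times0$.

Follow the proof of Proposition 4.3 with $p=1$. It remains to construct a map of bounded length near $P$ that fixes $P$ and has a prescribed normal block $A(s)\in GL_{d-1}^+$. Extend $A$ to an interval containing $X$. Repeat Step 1 of Lemma 4.2 with $i=1$, and apply polar decomposition. This leaves a rotation $O(s)$ of two normal coordinates.

Regard $1\oplus O(s)$ as a path in $SO(3)$, acting on $x_1$ and these two coordinates. Its lift to the unit quaternions is a smooth curve, so it misses a point. After multiplication by a constant it misses $-1$, and so equals $\exp\zeta(s)$ with $\zeta$ smooth, imaginary and $|\zeta|<\pi$. Thus $1\oplus O=RB^4$, where $R$ is a constant rotation and $B$ is the rotation given by $\exp(\zeta/4)$. The angle of $B$ is less than $\pi/2$.

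Extend $\zeta$ to $\mathbb R$ with compact support and $|\zeta|<\pi$. Put

$$\Theta(x)=B(\mu^{-1}\log|x|)\,x,\qquad\Xi(x)=(e^{\mu x_1},x_2,\dots,x_d).$$

Since $\nabla\Theta=B+O(1/\mu)$, the map $\Theta$ is monotone for large $\mu$. It also preserves $|x|$. Hence $\Xi^{-1}R\,\Theta^4\,\Xi$ fixes $P$ and has normal block $O(s)$. Its length near $P$ is bounded by Lemma 4.1. ∎

For $d\ge4$, general position provides the projection required in Lemma A.2. Lemmas 5.2, A.1 and A.2 therefore prove Theorem 3.1 for $4\le d\le400$.

### A.2 Dimension three

*Proof of Theorem 3.1 for $d=3$.* Call the open half-planes bounded by the $x_1$-axis *pages*.

**Step 1.** Let $T$ be the time-one map of a field that is compactly supported off the axis and tangent to the pages. We show that $\ell(T)\le C$.

The map $F$ in (5.1) preserves every page. For $Z$ as in Lemma 5.2, the set $F(B\times Z)$ lies in finitely many pages, none contained in $\{x_2=0\}$. A shear in the direction $e_1$ translates its parts in different pages to disjoint ranges of $x_1$. Projection to the $(x_1,x_2)$-plane is then an embedding on this set. Lemmas 5.2, A.1 and A.2 give the claim.

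For general $T$, the two shears from Lemma A.2 place $B\times Z$ inside a single segment. By the same three lemmas, it suffices to show the following: every embedded arc $\gamma$ can be moved, by a map of bounded length, to an arc with $\gamma_1'>0$.

**Step 2.** We first make $\gamma$ wind monotonically around the axis. After a generic rotation, $(\gamma_1,\gamma_2)$ is an immersion with finitely many double points and no triple points, and $\gamma_1$ has finitely many critical points. Mark the parameters of the double points.

Between any two consecutive marks choose two parameters, with all chosen parameters having distinct values of $\gamma_1$. A shear $x_2\mapsto x_2+\phi(x_1)$ gives $\gamma_2$ opposite signs on each chosen pair, and does not change the marks. Adding a small generic constant to $\phi$ makes the zeros of $\gamma_2$ simple, unmarked and interior.

Each interval on which $\gamma_2\ne0$ now contains at most one mark. So there is a smooth function $\theta$ with $\theta'>0$ such that:

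- $\cos\theta$ has the same zeros and signs as $\gamma_2$;
- $\sin\theta$ is positive at the marks of upper strands and negative at the marks of lower strands.

Then $\varrho=\gamma_2/\cos\theta$ is smooth and positive. Replacing $\gamma_3$ by $\varrho\sin\theta$ preserves the vertical order at every double point.

This replacement is achieved by a compactly supported map $(x_1,x_2,h(x))$ with $\partial_3h>0$. The requirements on $h$ are convex, so by a partition of unity it suffices to construct $h$ over a neighborhood of each point $z$ of the plane. Away from the projected arc, take $h=x_3$.

Otherwise, at most two points of the arc lie over $z$. Near the $i$th of them, the required vertical displacement extends to a smooth function $v_i(x_1,x_2)$. Since the order is preserved, there is a compactly supported diffeomorphism $h_0$ of $\mathbb R$ that equals $x_3+v_i(z)$ near the height of the $i$th point. Let $\beta_i$ be disjointly supported bumps equal to one near these heights. Then

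$$h=h_0(x_3)+\sum_i\beta_i(x_3)\big(v_i(x_1,x_2)-v_i(z)\big)$$

works over a small neighborhood of $z$. The resulting map has length at most three. It moves the arc to $(\gamma_1,\varrho\cos\theta,\varrho\sin\theta)$.

**Step 3.** Parametrize the new arc by its angle $\theta\in[\alpha,\alpha']$. Continue it to $[\alpha-1,\alpha']$, still off the axis and parametrized by angle, so that $\gamma_1$ attains its minimum at $\alpha-1$ and has positive derivative there. A generic continuation misses the original arc. Continue further with $\gamma_1'>0$. This gives an injective curve on $(-\infty,\alpha']$.

Let $\operatorname{Rot}_s$ be the rotation by the angle $s$ about the axis, and put

$$\gamma^s(\theta)=\operatorname{Rot}_s\gamma(\theta-s),\qquad\theta\in[\alpha,\alpha'],\quad0\le s\le\alpha'-\alpha+1.$$

These are embedded arcs, and $\gamma^s(\theta)$ stays in the page of angle $\theta$. Their velocity therefore extends to a compactly supported field off the axis that is tangent to the pages. By Step 1, its flow map has bounded length. It carries $\gamma^0$ to the last arc of the family, whose first coordinate has positive derivative. ∎
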